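# Logarithmically Many Comparisons for Interactive Multi-Criteria Decision-Making on Any Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive multi-criteria decision-making (MCDM), a decision maker (DM) compares Pareto optimal (PO) solutions until her preferred one is found. The Chebyshev utility is a standard model of the DM for non-convex problems. Yet, to our knowledge, no method for it is guaranteed to beat exhaustive comparison, which takes about $\epsilon^{-(m-1)}$ questions for $m$ objectives and accuracy $\epsilon$. We prove that the worst-case number of comparisons is $2^m+\log(1/\epsilon)$, up to factors polynomial in $m$. The upper bound holds on every Pareto front, including disconnected and discrete ones, and only PO solutions are shown to the DM. A deterministic variant never enumerates the front and, for fixed $m$, also needs only logarithmically many solver calls. We extend the logarithmic bound to imprecise answers, and prove a polylogarithmic bound for every concave utility with a fixed number of linear pieces. For general concave utilities the complexity is polynomial in $1/\epsilon$, with an exponent between $(m-1)/2$ and $(m+1)/2$.

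## 1 Introduction

A multi-objective optimization (MOO) problem usually has many Pareto optimal (PO) solutions, of which a decision maker (DM) needs one. Interactive methods find it by asking her to compare solutions, and her attention is their scarcest resource. When the Pareto front (PF) is non-convex, she is commonly modelled as minimizing the Chebyshev disutility

$$D_r(q)=\max_{j\in[m]} r_jq_j \tag{1}$$

over attainable objective vectors $q$, for unknown positive weights $r=r^\star$. Unlike a linear function, (1) can select points in the non-convex parts of the PF.

Mahapatra and Rajan (2021) developed EPO Search, which finds the PO solution on a given preference ray, and built the interactive method GP-EPO on it. They evaluate GP-EPO by the regret of a simulated Chebyshev DM on non-convex and disconnected fronts. They set aside the classical weight space reduction methods because the weights consistent with the DM's answers break into many pieces. Neither approach comes with a convergence rate. This leaves a basic question: *how many comparisons between PO solutions are needed on an arbitrary front?*

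Binary search does not answer it, for three reasons. First, questions cannot be designed freely, since both alternatives must lie on the PF. Second, the set of consistent weights is not convex. Third, on some fronts no available question splits this set evenly, and the weights cannot be identified at all. A method must therefore certify a solution without learning the utility.

We make four contributions.

1. We show that a Chebyshev optimum on any finite PF can be certified by fewer than $2^m$ comparisons between PO solutions. Combined with a median of the consistent weights, this gives a deterministic method whose numbers of comparisons and solver calls are logarithmic in the precision (Theorem 1).

2. We show that the exponential cost need not be paid again for each digit of accuracy. An expected $O(2^mm^2\log m+m^5\log(1/\epsilon))$ comparisons suffice (Theorem 2), and $\Omega(2^m/\sqrt m+m\log(1/\epsilon))$ are necessary (Theorem 3).

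3. We keep the logarithmic rate when the DM errs on close calls, or when each objective enters her utility through an unknown increasing function (Theorem 4).

4. We prove a polylogarithmic bound for piecewise linear concave utilities, such as the augmented Chebyshev utility (Theorem 5). For general concave utilities no such bound exists, but for large $m$ the exponent of exhaustive comparison can be roughly halved (Theorem 6).

Section 2 gives the model and earlier work. Section 3 treats Chebyshev utilities, §4 treats the other classes, and §5 concludes. All proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Multi-Objective Optimization

Let $m\ge2$, and let $\mathcal O=f(\mathbb X)\subset\mathbb R^m_+$ be the compact set of attainable objective vectors. A vector $p$ dominates $q$ if $p\le q$ coordinatewise and $p\ne q$. The PF $\mathcal F$ consists of the non-dominated points of $\mathcal O$. We assume no convexity, connectedness or smoothness.

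A **comparison** shows the DM two points of $\mathcal F$. She says which has the smaller disutility, or that they tie. Throughout, $0<\epsilon\le1/2$.

Suppose $\mathcal O\subset[1,M]^m$. Cut each axis at the powers of $1+\epsilon$, and choose one point of $\mathcal F$ from each grid box that meets $\mathcal F$. This gives a set $S\subset\mathcal F$ of

$$N\le(1+2\epsilon^{-1}\ln M)^m \tag{2}$$

points that contains a $(1+\epsilon)$-approximate minimizer of every $D_r$. For fixed $m$ and $M$, such a set can be thinned to $O(\epsilon^{-(m-1)})$ points (Papadimitriou and Yannakakis 2000). Comparing each of them with the best so far is the exhaustive baseline.

### 2.2 Preference Elicitation for Interactive MCDM

The interactive Chebyshev procedure is due to Steuer and Choo (1983). Dell and Karwan (1990) and Ozbey and Karwan (2014) reduce the weight space of a Chebyshev utility using pairwise comparisons. Korhonen et al. (1984) discard alternatives by means of convex cones when the utility is quasi-concave. The covering rule of §3.1 is an analogue of their cones for the maximum operation. We know of no worst-case bound for these methods that improves on the baseline.

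Fast rates are available when the alternatives may be artificial (Nanongkai et al. 2012; see Wei et al. 2026 for a recent method with constructed questions). Xie et al. (2019) study the restriction to real alternatives for linear utilities.

### 2.3 Learning from Comparisons

The closest theoretical work is that of Kane et al. (2017). They introduced the inference dimension and bounded it for linear functions in terms of a margin or a bit length. Cohen-Addad et al. (2025) use it to optimize linear objectives by comparing feasible solutions. Lemma 6 below is the sampling argument of Kane et al., and the last step in the proof of Theorem 5 adapts their counting argument. Their bounds do not apply to (1), because the DM does not reveal which linear piece determines her answer.

Algorithm 1 follows the pattern of halving with certificates (Hegedüs 1995). Lemma 3 is a known property of tropical medians (Comăneci and Joswig 2024), for which we include a short proof. Chen et al. (2024) use similar balanced points to find fixed points of contractions.

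## 3 Search Algorithms for Chebyshev Utilities

The main idea is simple. If the DM prefers $p$ to $a$ although $p$ is worse in objective $j$, then $j$ is not what she dislikes about $a$. A few such answers confine the cause to a set of objectives. Every point that is at least as bad as $a$ on this set can then be discarded.

### 3.1 Bottlenecks and Record Sets

We break all ties by the lexicographic order $<_{\rm lex}$. Write

- $p\prec_r q$ if $D_r(p)<D_r(q)$, or if these values are equal and $p<_{\rm lex}q$;
- $p<_jq$ if $p_j<q_j$, or if these values are equal and $p<_{\rm lex}q$.

Both are strict total orders, and one comparison determines whether $p\prec_{r^\star}q$.

**Definition 1 (Bottleneck, Sector).** An index $j$ is an *$r$-bottleneck* of $q$ if $D_r(q)=r_jq_j$. The $j$th *sector* at $r$ is
$$\Sigma_j(r)=\{s\in\mathbb R^m_{++}: s_j/r_j=\max_i s_i/r_i\}.$$

**Lemma 1.** *Let $p\prec_rq$, and let $j$ be an $r$-bottleneck of $q$. Then (i) $p<_jq$, and (ii) $p\prec_sq$ for every $s\in\Sigma_j(r)$.*

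**Definition 2 (Record Set, Covering).** In a list sorted by $\prec_r$, the *record set* of $q$ is
$$R(q)=\{j: p<_jq\text{ for every }p\text{ that precedes }q\}.$$
A pair $(a,R)$ with $R\subseteq[m]$ *covers* $q$ if $a\le_jq$ for all $j\in R$.

By Lemma 1(i), $R(q)$ contains every $r$-bottleneck of $q$, so it is non-empty.

**Lemma 2.** *If $R$ contains an $r^\star$-bottleneck of $a$ and $(a,R)$ covers $q$, then $a\preceq_{r^\star}q$.*

### 3.2 Median Weights

The next lemma holds for any finite set of weights, however fragmented.

**Lemma 3.** *Every finite non-empty $W\subset\mathbb R^m_{++}$ has a* median*: a vector $r$ with $|W\cap\Sigma_j(r)|\ge|W|/m$ for all $j$.*

A set of objective vectors has **resolution** $U$ if each coordinate takes values in a known set of at most $U$ levels. Examples are bounded integer objectives, values displayed with finite precision, and any list of $U$ points.

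**Lemma 4.** *Given the levels, there is a set $W_0$ of at most $(mU)^{2(m-1)}$ weight vectors such that every order $\prec_s$ on vectors with these levels is induced by a member of $W_0$.*

Both algorithms below start from $W=W_0$ and delete the weights that contradict an answer. A **disagreement** is an answer that reverses $\prec_r$, where $r$ is the current median. By Lemmas 1(ii) and 3, a disagreement deletes at least a fraction $1/m$ of $W$. A representative of $r^\star$ is never deleted. Hence the number of rounds containing a disagreement is at most

$$m\ln|W_0|\le 2m^2\ln(mU). \tag{3}$$

### 3.3 Search with a Chebyshev Solver

Here $\mathcal O$ has resolution $U$ and is accessible only through a solver. Given $r$ and upper bounds on the objectives, a **solver call** returns the $\prec_r$-least point of $\mathcal O$ within the bounds, or reports that there is none.

**Algorithm 1.** Set $W=W_0$ and repeat the following round.

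1. Let $r$ be a median of $W$.
2. For $k=1,2,\dots$, let the *anchor* $a^k$ be the $\prec_r$-least point of $\mathcal O$ not covered by any $(a^l,R_l)$ with $l<k$. Let $R_k$ be its record set in the list $a^1,\dots,a^k$. Stop when all of $\mathcal O$ is covered.
3. Ask the DM to compare each pair of consecutive anchors.
4. If there is no disagreement, output $a^1$. Otherwise delete from $W$ the weights that contradict an answer.

**Theorem 1.** *Algorithm 1 shows only PO points and outputs an exact minimizer of $D_{r^\star}$ on $\mathcal O$. It stops within $1+2m^2\ln(mU)$ rounds. Each round uses fewer than $2^m$ comparisons and at most $2^{m(m+1)}$ solver calls.*

For a continuous problem with $\mathcal O\subset[1,M]^m$, round each objective up to a power of $1+\epsilon$ and show the DM the rounded values. Then $U\le2+2\epsilon^{-1}\ln M$, and the output is optimal within a factor $1+\epsilon$. For fixed $m$, the guaranteed regret is thus exponentially small in the number of questions.

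Ordinary Chebyshev scalarization suffices to implement the solver in this setting. Minimizing (1) with weights $1/u_j$ decides whether some solution has $f\le u$. Bisection, first on $D_r$ and then on each coordinate, simulates a solver call by $O(m\log(mU))$ such problems. They must be solved globally.

### 3.4 Search with a Near-Optimal Number of Comparisons

Algorithm 1 may spend $2^m$ questions on each disagreement. We now reduce this to polynomially many, apart from a total cost that does not depend on the accuracy. The input is a list $S\subset\mathcal F$ of $N$ points, such as the one in (2). No rounding is needed.

The algorithm keeps an incumbent and a set of *survivors*. In each round it sorts all survivors by $\prec_r$ and computes their record sets in this list.

**Definition 3 (Test).** For a record set $R$ that occurs, let $a_R$ be the first survivor having it. For each $j\notin R$, take the first survivor $p$ with $a_R<_jp$, which necessarily precedes $a_R$. The *test* of $R$ asks the DM to compare $a_R$ with each of these points. It *passes* if there is no disagreement.

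Points that are records in the same two objectives are ordered identically by both. On such points the two objectives act as one. We track this loss of dimension by partitioning the survivors into cells.

**Definition 4 (Cell).** A *cell* is a non-empty set $C$ of survivors with a partition of $[m]$ into *blocks*, such that $<_i$ and $<_j$ agree on $C$ whenever $i$ and $j$ share a block. A cell with $b$ blocks has *mass* $(2m^2)^{b-1}$.

A point $q\in C$ is *inner* if $R(q)$ lies within one block. For each block $B$, let $q_B$ be the first point of $C$ with $R(q_B)\subseteq B$, if there is one. The tests of the sets $R(q_B)$ are the cell's *own tests*. The cell is *clean* if all of them would pass.

**Lemma 5.** *Suppose the incumbent is ranked no lower than the first survivor under $\prec_{r^\star}$.*

*(i) If an inner point of a clean cell is the $\prec_{r^\star}$-least point of $S$, then it is the incumbent.*

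*(ii) Let $B\neq B'$ be blocks of $C$. Any non-empty set of points of $C$ whose record sets meet both $B$ and $B'$ is a cell for the partition with $B$ and $B'$ merged.*

**Algorithm 2.** Start with $W=W_0$, any incumbent from $S$, and the single cell $S$ with $m$ singleton blocks. While survivors remain, repeat the following round.

1. Let $r$ be a median of $W$, and sort the survivors. Compare the first survivor with the incumbent and keep the better as incumbent.
2. With probability $m2^{-m}$, run all tests. Otherwise draw one cell with probability proportional to its mass and run its own tests.
3. Delete from $W$ the weights that contradict an answer.
4. If all tests were run and the clean cells hold more than half of the mass, *refine*:
   - Delete the inner points of every clean cell.
   - In every cell, assign each non-inner point to a pair of blocks that its record set meets. Move the points assigned to each pair into a new cell with that pair merged.
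   - Drop empty cells.

Finally, output the incumbent.

**Theorem 2.** *Algorithm 2 always outputs a minimizer of $D_{r^\star}$ on $S$. Its expected number of comparisons is*
$$O(2^mm^2\log m+m^4\log N).$$
*Consequently, for fixed $M$ and any $\mathcal O\subset[1,M]^m$, a $(1+\epsilon)$-optimal solution is found with an expected*
$$O\big(2^mm^2\log m+m^5\log(1/\epsilon)\big)$$
*comparisons between PO solutions.*

### 3.5 Lower Bound

Both terms are unavoidable.

**Theorem 3.** *Suppose a randomized algorithm knows the front and asks at most $Q$ comparisons. Suppose it finds a $(1+\epsilon)$-optimal point with probability at least $2/3$, for every finite front in $[1,4]^m$ and every $r^\star$. Then*
$$Q=\Omega\big(2^m/\sqrt m+m\log(1/\epsilon)\big).$$

By Markov's inequality, this also bounds the expected cost of any algorithm that is always correct. Theorem 2 is therefore optimal up to factors polynomial in $m$.

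## 4 Beyond Exact Chebyshev Utilities

For wider classes we replace the median by sampling. Fix a list $S\subset\mathcal F$ of $N$ points. An **exclusion rule** decides, from the DM's answers on pairs in a set $A\subseteq S$, which points of $S$ are *excluded* by $A$. We require that $A$ excludes its own members, and that enlarging $A$ preserves exclusions. The rule has **order** $K$ if every set of $K$ points has a member excluded by the other $K-1$.

**Algorithm 3.** Start with all of $S$ as survivors. Draw $2K$ survivors independently and uniformly, obtain the DM's answers on them, and delete every survivor they exclude. Repeat until none is left. Output the best of all sampled points.

**Lemma 6 (after Kane et al. 2017).** *For a rule of order $K$, the expected number of rounds is at most $\log_2N+3$.*

The work lies in bounding the order for each class of utilities.

### 4.1 Imprecise and Noisy Answers

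Call the DM **$\eta$-imprecise** for a disutility $D$ if she names one fixed winner for each pair, and never names $p$ over $q$ when $D(p)>(1+\eta)D(q)$. Her answers need not be transitive.

**Theorem 4.** *If the DM is $\eta$-imprecise for $D=D_{r^\star}$ and $\eta$ is known, an expected $O(4^m\log(2N))$ comparisons yield a point $p$ with*
$$D(p)\le(1+\eta)^3\min_SD.$$
*For $\eta=0$, the same holds for $D(q)=\max_j\psi_j(q_j)$ with unknown strictly increasing functions $\psi_j$.*

The second statement covers an unknown reference point. The first covers the Gaussian response noise assumed in GP-EPO, as follows. Suppose $D\ge1$ on $S$, and each answer is the sign of $D(p)-D(q)$ plus independent $\mathcal N(0,\sigma^2)$ noise. For each pair that is needed, take and store a majority of $O((1+\sigma^2/\eta^2)\log(N/\delta))$ answers. By Hoeffding's inequality and a union bound over all pairs, this simulates an $\eta$-imprecise DM with probability at least $1-\delta$.

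### 4.2 Piecewise Linear Concave Utilities

From now on $\mathcal O\subset[0,1]^m$, answers are exact, and the **regret** of $p$ is $D(p)-\inf_{\mathcal F}D$. A concave utility corresponds to a convex disutility.

Let $\mathcal C_k$ be the class of maxima of $k$ affine functions whose gradients have $\ell_1$ norm at most $1$. After scaling, $\mathcal C_m$ contains the augmented Chebyshev functions with unknown weights, reference point and augmentation. Likewise, $\mathcal C_{m!}$ contains the convex ordered weighted averages and the convex Choquet integrals.

**Theorem 5.** *For all $m$ and $k$ there is a constant $c=c(m,k)$ with the following property. On any PF and for any unknown $D\in\mathcal C_k$, regret at most $\epsilon$ is achieved with an expected $O_{m,k}(\log^c(1/\epsilon))$ comparisons.*

### 4.3 General Concave Utilities

Let $\mathcal C_\infty$ be the class of convex functions on $[0,1]^m$ that are $1$-Lipschitz in the $\ell_\infty$ norm.

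**Theorem 6.** *On any PF and for any unknown $D\in\mathcal C_\infty$, regret at most $\epsilon$ is achieved with an expected*
$$O_m\big(\epsilon^{-(m+1)/2}\log^2(1/\epsilon)\big)$$
*comparisons. As $\epsilon\to0$, success with probability $2/3$ requires $\Omega_m(\epsilon^{-(m-1)/2})$ comparisons in the worst case, even for non-decreasing $D$.*

The upper bound improves on exhaustive comparison for $m\ge4$.

## 5 Conclusion

For a Chebyshev DM, we determined the number of comparisons needed on arbitrary Pareto fronts up to factors polynomial in $m$. The shape of the front can force a cost exponential in the number of objectives, but this cost does not grow with the accuracy. Each further bit of accuracy costs only polynomially many questions in $m$. Polylogarithmic bounds persist for piecewise linear concave utilities and fail for general concave ones.

**Future Directions.** We have not determined the exact exponent in Theorem 6. Algorithm 2 needs an explicit list of solutions, and it is open whether its bound can be combined with the solver bound of Algorithm 1. Our bounds count questions and solver calls; the direct computation of the medians takes time polynomial in $U$ for fixed $m$. Finally, the methods remain to be compared with GP-EPO in experiments.

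## Appendix A: Proofs of Lemmas and Theorems

### A.1 Bottlenecks and Median Weights

**Proof of Lemma 1.** (i) We have
$$r_jp_j\le D_r(p)\le D_r(q)=r_jq_j.$$
If $p_j=q_j$, then $D_r(p)=D_r(q)$, so $p<_{\rm lex}q$. In either case $p<_jq$.

(ii) Put $c=s_j/r_j$, so that $s\le cr$. Then
$$D_s(p)\le cD_r(p)\le cD_r(q)=s_jq_j\le D_s(q).$$
If equality holds throughout, then again $p<_{\rm lex}q$. ∎

**Proof of Lemma 2.** Let $j\in R$ be the bottleneck. If $q\prec_{r^\star}a$, Lemma 1(i) gives $q<_ja$, which contradicts covering. ∎

**Proof of Lemma 3.** Consider the continuous function
$$F(y)=\sum_{s\in W}\Big[\max_j(\ln s_j-y_j)+\frac1m\sum_jy_j\Big].$$
It is unchanged when a constant is added to all coordinates. On the hyperplane $\sum_jy_j=0$ it tends to infinity with $\|y\|$. So it has a global minimizer $y$, and we put $r_j=e^{y_j}$.

Lower $y_j$ by a sufficiently small $t>0$. The maximum rises by $t$ for $s\in\Sigma_j(r)$ and is unchanged for all other $s\in W$. Hence $F$ changes by $t(|W\cap\Sigma_j(r)|-|W|/m)$, which must be non-negative. ∎

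**Proof of Lemma 4.** The order $\prec_s$ is determined by the signs of $s_iu-s_jv$, where $i<j$ and $u,v$ are levels of objectives $i,j$. After normalizing $s_m=1$, these are the signs of $H\le\binom m2U^2$ affine functions on $\mathbb R^{m-1}$. The standard bound on the faces of a hyperplane arrangement gives at most
$$\sum_{i\le m-1}2^i\binom Hi\le(2H+1)^{m-1}\le(mU)^{2(m-1)}$$
sign patterns. Choose one positive vector for each pattern that has one. ∎

### A.2 Search Algorithms for Chebyshev Utilities

**Proof of Theorem 1.** *Number of anchors.* Each pair $(a^k,R_k)$ covers $a^k$, and the uncovered set only shrinks. So the anchors are strictly increasing under $\prec_r$, and their record sets are non-empty. If $R_l=R_k$ with $l<k$, then $a^l<_ja^k$ for all $j\in R_l$. Then $a^k$ was already covered, a contradiction. There are thus at most $2^m-1$ anchors.

*Solver calls.* A point $q$ is uncovered if, for every $l$ so far, $q<_ja^l$ for some $j\in R_l$. Moreover,
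$$\{q:q<_ja\}=\{q_j<a_j\}\ \cup\ \bigcup_{t=1}^m\{q_j\le a_j,\ q_1\le a_1,\dots,q_{t-1}\le a_{t-1},\ q_t<a_t\}.$$
The uncovered region is therefore a union of boxes defined by upper bounds. In each coordinate the bound is absent, or is a strict or weak bound at the value of an anchor. A strict bound is a weak bound at the next lower level, and the box contains no point of $\mathcal O$ if there is no such level. At most $(2^{m+1})^m$ different boxes occur in a round. Since $r$ is fixed during the round, one call per box suffices.

*Pareto optimality.* The uncovered region is closed under decreasing coordinates. A point of $\mathcal O$ dominating $a^k$ would therefore be uncovered and would precede $a^k$ under $\prec_r$. So $a^k\in\mathcal F$.

*Correctness.* If there is no disagreement, the anchors are also sorted by $\prec_{r^\star}$. By Lemma 1(i), $R_k$ contains the $r^\star$-bottlenecks of $a^k$. Every $q\in\mathcal O$ is covered by some $(a^k,R_k)$, so Lemma 2 gives $a^1\preceq_{r^\star}a^k\preceq_{r^\star}q$.

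Every round but the last contains a disagreement, so (3) bounds the number of rounds. ∎

**Proof of Lemma 5.** (i) Let $q\in C$ have $R(q)\subseteq B$, and put $R=R(q_B)$. We first show that $(a_R,R)$ covers $q$. Since $a_R$ equals or precedes $q_B$, we have $a_R\le_jq_B$ for all $j\in R$. If $q\ne q_B$, then $q_B$ precedes $q$, so $q_B<_iq$ for any $i\in R(q)$. This index lies in $B$. Hence $q_B<_jq$ for all $j\in B\supseteq R$, and covering follows.

The test of $R$ passes. So for each $j\notin R$ there is a point $p$ with $p\prec_{r^\star}a_R$ and $a_R<_jp$. By Lemma 1(i), such a $j$ is not an $r^\star$-bottleneck of $a_R$. Lemma 2 now gives $a_R\preceq_{r^\star}q$.

If $R\ne[m]$, the test has exhibited a point $p\prec_{r^\star}a_R$, so $q$ is not the least point of $S$. If $R=[m]$, then $a_R$ is the first survivor, and the incumbent is ranked no lower than $q$.

(ii) Let $p\prec_rq$ be two such points. Then $p<_iq$ for some $i\in B$, and hence for all $i\in B$. The same holds for $B'$. So all the orders indexed by $B\cup B'$ agree with $\prec_r$ on these points. ∎

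**Proof of Theorem 2.** The incumbent only improves. By Lemma 5, the cells remain valid and the $\prec_{r^\star}$-least point of $S$ is always a survivor or the incumbent. This proves correctness.

*Number of refinements.* In a refinement every clean cell disappears, since each of its points is deleted or moved. The old cells that remain hold less than half of the previous mass. Each cell creates at most $\binom m2$ new cells, each with a fraction $1/(2m^2)$ of its mass. The new cells therefore hold at most a quarter of the previous mass. So the total mass is multiplied by at most $3/4$.

The mass starts at $(2m^2)^{m-1}$, changes only in refinements, and is at least $1$ while a survivor remains. There are thus at most $P=O(m\log m)$ refinements.

*Number of rounds.* Let $\kappa$ be the fraction of the mass in clean cells. It is determined by $r^\star$ and the state at the start of the round.

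- If $\kappa\le1/2$, the round contains a disagreement with conditional probability at least $1/2$, whichever branch of step 2 is taken. By (3) with $U=N$, the expected number of these rounds is at most $4m^2\ln(mN)$.
- If $\kappa>1/2$, the round refines with conditional probability $m2^{-m}$. The expected number of these rounds is at most $2^mP/m=O(2^m\log m)$.

*Cost of a round.* A test uses fewer than $m$ comparisons, and a cell has at most $m$ own tests. The conditional expected cost of a round is therefore at most
$$1+m^2+m2^{-m}\cdot m2^m=2m^2+1.$$

The expected total is $O(2^mm^2\log m+m^4\log(mN))$, and the term $m^4\log m$ is absorbed by the first term. The last statement follows from (2). ∎

### A.3 Lower Bound

**Claim 1.** *Consider a front $q^1,\dots,q^K$ and $K$ DMs, where only $q^b$ is an acceptable output for DM $b$. Suppose each pair of points has a default answer, which DM $b$ gives whenever $q^b$ is not in the pair. Then success with probability $2/3$ requires $Q\ge K/3-1/2$.*

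*Proof.* Fix the random choices of the algorithm, and run it on the default answers for at most $Q$ comparisons. It shows or outputs at most $2Q+1$ points. If $q^b$ is none of them, the run against DM $b$ is identical and fails. Averaging over $b$ and the random choices gives $2/3\le(2Q+1)/K$. ∎

**Proof of Theorem 3.** Let $A_1,\dots,A_K$ be all subsets of $[m]$ of size $\lfloor m/2\rfloor$. Put $q^b_j=2+b/K$ for $j\in A_b$, and $q^b_j=1$ otherwise. No $A_a$ contains another, so these points are mutually non-dominated.

DM $b$ has weights $1/q^b_j$. Her disutility is $1$ at $q^b$. At $q^a$ with $a\ne b$ it is $2+a/K$, attained on $A_a\setminus A_b$. So she ranks all other points by their index. As $K\ge2$, Claim 1 gives
$$Q\ge K/12=\Omega(2^m/\sqrt m).$$

For the second term, take the points $q_j=2e^{y_j}$, where $y\in\epsilon\mathbb Z^m$, $\sum_jy_j=0$, and $|y_j|\le(\ln2)/m$ for $j<m$. They lie in $[1,4]^m$, are mutually non-dominated, and number $N\ge(\ln2/(m\epsilon))^{m-1}$. The DM with weights $1/q_j$ has disutility $1$ at $q$, and at least $e^\epsilon>1+\epsilon$ at every other point.

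With its random choices fixed, the algorithm has at most $3^Q$ possible outputs. Hence $3^Q\ge2N/3$, and
$$Q\ge(m-1)\log_3(1/\epsilon)-O(m\log m).$$
Since $m\log m=O(2^m/\sqrt m)$, the two bounds together give the theorem. ∎

### A.4 Beyond Exact Chebyshev Utilities

**Proof of Lemma 6.** Draw $2K+1$ independent uniform survivors. Call a draw *free* if the other draws do not exclude it. Free draws are distinct points. If there were $K$ of them, one would be excluded by the other $K-1$, which is impossible.

By symmetry, the last draw is free with probability less than $1/2$. So each round at least halves the expected number of survivors. The probability that a survivor remains after $t$ rounds is at most $\min\{1,N2^{-t}\}$. Summing over $t\ge0$ gives the bound. ∎

**Proof of Theorem 4.** For $a\in A$, define
$$R_A(a)=\{j: p_j\le(1+\eta)a_j\text{ for every }p\in A\text{ that the DM names over }a\}.$$
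Let $A$ exclude $q$ if some $a\in A$ satisfies $a_j\le(1+\eta)q_j$ for all $j\in R_A(a)$. This is an exclusion rule, because $R_A(a)$ shrinks as $A$ grows.

*Soundness.* Let $j$ be an $r^\star$-bottleneck of $a$. If $p_j>(1+\eta)a_j$, then $D(p)>(1+\eta)D(a)$, so $p$ is not named over $a$. Thus $j\in R_A(a)$. Whenever $a$ excludes $q$, we therefore have
$$D(a)=r^\star_ja_j\le(1+\eta)D(q).$$
For $\eta=0$, the same argument applies with $\psi_j(a_j)$ in place of $r_j^\star a_j$.

*Order.* Let $|A|=2^m+1$. Two points $a,q\in A$ have $R_A(a)=R_A(q)$, and we may assume that $a$ is named over $q$. Then $R_{A\setminus\{q\}}(a)=R_A(a)$. By the definition of $R_A(q)$, we have $a_j\le(1+\eta)q_j$ on this set. So $A\setminus\{q\}$ excludes $q$.

Run Algorithm 3, comparing all sampled pairs within each round. By Lemma 6, the expected cost is $O(4^m\log(2N))$. A minimizer of $D$ is eventually excluded, so some sampled point is within a factor $1+\eta$ of the minimum.

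*Final selection.* We use the random pivot rule of Acharya et al. (2018) on the $n$ sampled points. Choose a uniform pivot, keep only the points named over it, and repeat until none remains. Output the last pivot. Each step at least halves the expected number of points, so the expected cost is at most $2n$.

Every sampled point is a pivot or loses to one, and the last pivot beats all earlier pivots. The selection therefore loses at most a factor $(1+\eta)^2$. ∎

**Common setup for Theorems 5 and 6.** Let $\mathcal C$ be the class in question. Choose an $\epsilon$-net $S\subset\mathcal F$ in the $\ell_\infty$ norm, with $N\le(1+1/\epsilon)^m$. Let $A$ exclude $q$ if every $D'\in\mathcal C$ that agrees with the DM's answers on $A$ satisfies
$$D'(q)\ge\min_AD'-\epsilon.$$
This is an exclusion rule. The true $D$ is one such $D'$, so Algorithm 3 has regret at most $2\epsilon$, and it suffices to halve $\epsilon$. Each sample can be sorted with $O(K\log K)$ comparisons. A rule of order $K$ therefore gives expected cost
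$$O(K\log K\cdot\log(2N)). \tag{4}$$

**Proof of Theorem 5.** We use the following theorem of Alon et al. (2005). Consider a symmetric relation on $\mathbb R^d$ defined by a fixed Boolean combination of polynomial inequalities. There is $\delta>0$ such that any $n$ points contain a subset of at least $n^\delta$ points in which all distinct pairs, or no distinct pairs, are related.

Let $q^1,\dots,q^K$ be sorted by non-decreasing $D$, and suppose none is excluded by the others. Then for each $b$ there is a function $D^b=\max_{j\le k}\ell^b_j$ in $\mathcal C_k$ with two properties:

- $D^b(q^a)$ is non-decreasing over the indices $a\ne b$;
- $D^b(q^b)<D^b(q^a)-\epsilon$ for all $a\ne b$.

Colour each pair $a<b$ by the least $j$ with $\ell^b_j(q^a)=D^b(q^a)$. Represent the index $b$ by the vector consisting of $b$, $q^b$ and the coefficients of $D^b$. Each colour is then a relation of the above kind, depending only on $m$ and $k$. Applying the theorem to one colour after another gives a single-coloured set of $t\ge K^{\delta'}$ indices, where $\delta'=\delta'(m,k)>0$.

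Renumber these indices $1,\dots,t$ in order, and write $\ell^b$ for the piece of $D^b$ with the common colour. Since $\ell^b\le D^b$ everywhere, we have for $b\ge2$
$$\ell^b(q^b)+\epsilon<\ell^b(q^1)\le\dots\le\ell^b(q^{b-1}).$$

Put $v_a=q^a-q^{a-1}$ for $2\le a\le t$. Take a non-zero sequence of signs $s_a\in\{-1,0,1\}$, with last non-zero index $b$, and let $g$ be the gradient of $\ell^b$. Then
$$\Big|\Big\langle g,\sum_as_av_a\Big\rangle\Big|\ge\big[\ell^b(q^{b-1})-\ell^b(q^b)\big]-\big[\ell^b(q^{b-1})-\ell^b(q^1)\big]>\epsilon.$$
As $\|g\|_1\le1$, the $2^{t-1}$ subset sums of the $v_a$ are more than $\epsilon$ apart in the $\ell_\infty$ norm. They lie in $[-t,t]^m$, so
$$2^{t-1}\le(1+2t/\epsilon)^m.$$
This gives $t=O(m\log(m/\epsilon))$. Hence $K\le t^{1/\delta'}$ is polylogarithmic in $1/\epsilon$, and (4) completes the proof. ∎

The last proof needs a packing bound in the style of Dudley (1974).

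**Claim 2.** *Let $0<\gamma\le1$. If each of $q^2,\dots,q^K\in[0,1]^m$ is at Euclidean distance at least $\gamma$ from the convex hull of its predecessors, where $q^1\in[0,1]^m$, then $K=O_m(\gamma^{-(m+1)/2})$.*

*Proof.* Let $\phi_a(z)$ be the distance from $z$ to $\operatorname{conv}(q^1,\dots,q^a)$. It is non-increasing in $a$. For $a\ge2$, choose a unit vector $\theta$ with $\langle\theta,q^a-q^c\rangle\ge\gamma$ for all $c<a$.

Consider the cylinder of points $z=q^a+t\theta+v$ with $1\le t\le2$, $v\perp\theta$ and $\|v\|_2\le\sqrt\gamma$. On it,
$$\phi_{a-1}(z)\ge t+\gamma,\qquad\phi_a(z)\le\sqrt{t^2+\gamma}\le t+\gamma/2.$$
The cylinder lies in $[-3,4]^m$ and has volume $\Omega_m(\gamma^{(m-1)/2})$. So the integral of $\phi_a$ over this cube falls by $\Omega_m(\gamma^{(m+1)/2})$ at each step. It starts at $O_m(1)$ and stays non-negative. ∎

**Proof of Theorem 6.** *Upper bound.* Put $\gamma=\epsilon/(m+1)$, and sort $K$ points by non-decreasing $D$. If $K$ exceeds the bound in Claim 2, some $q^a$ is within distance $\gamma$ of a convex combination $\sum_{c<a}\lambda_cq^c$. By Carathéodory's theorem, we may assume that $\lambda_b\ge1/(m+1)$ for some $b<a$.

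Let $D'\in\mathcal C_\infty$ agree with the DM on the points other than $q^b$. Then $D'(q^c)\le D'(q^a)$ for all $c<a$ with $c\ne b$. Convexity and the Lipschitz bound give
$$D'(q^a)\le\gamma+\lambda_bD'(q^b)+(1-\lambda_b)D'(q^a).$$
Thus $D'(q^b)\ge D'(q^a)-\epsilon$, so $q^b$ is excluded by the others. The rule has order $O_m(\epsilon^{-(m+1)/2})$, and (4) applies.

*Lower bound.* Choose $K=\Omega_m(\epsilon^{-(m-1)/2})$ non-negative unit vectors $q^1,\dots,q^K$ whose pairwise squared distances are at least $4\sqrt m\,\epsilon$. They are mutually non-dominated, and we take them as the front. Define
$$D^b(q)=\frac1{\sqrt m}\max_{a\ne b}\langle q^a,q\rangle.$$
This function is non-decreasing and belongs to $\mathcal C_\infty$. It equals $1/\sqrt m$ at every $q^a$ with $a\ne b$, and is at most $1/\sqrt m-2\epsilon$ at $q^b$. Claim 1 applies with a tie as the default answer. ∎
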